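# Label leakage in stacking based graph convolutional networks: sharp worst-case bounds for stable base models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SStaGCN model of Cai, Xiong and Lv trains base classifiers on the labeled nodes of a graph and passes their aggregated predictions to a two-layer graph convolutional network (GCN). Its generalization bound, of order $m^{-1/2}$ for $m$ labels, treats these predictions as fixed. We determine the correct bound when they depend on the labels. We assume a fixed graph, independent labels, the cross-entropy loss, and weights bounded in Frobenius norm. Let $\eta$ and $\beta$ bound the average change of the $d$-dimensional features around a labeled node when its own label, respectively another label, is redrawn. For $d\ge4$, the worst-case expected uniform generalization gap, divided by the scale of the logits, equals
$$m^{-1/2}+\eta+\min\{\beta^{1/2}d^{1/4},\ \beta^{1/3}\}$$
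up to absolute constants. Randomized votes among $d$ classes attain this rate on a union of cliques. For features of unrestricted dimension that are $\gamma$-stable in mean square, the sharp rate is $m^{-1/2}+\gamma^{1/2}$. Even deterministic features with uniform stability $m^{-1/2}$ can produce a gap of order $m^{-1/3}$.

*Keywords:* Graph convolutional network; stacking; algorithmic stability; lower bound.

Mathematics Subject Classification 2010: 68T05, 68Q32

## 1. Introduction

A GCN [13] classifies the nodes of a graph by mixing the features of neighbors. Cai, Xiong and Lv [6] proposed to prepare these features by stacking [20]. In their model, SStaGCN, several base classifiers are fitted to the labeled nodes. Their outputs are combined by a mean, by attention or by voting, and the result is the input of a GCN. Theorem 1 of [6] bounds the generalization gap by a quantity of order $K\sqrt{q/m}$ on a regular graph, where $K$ is the number of classes and $q$ is the size of a neighborhood. The remark after it suggests that stacking improves the bound by lowering the dimension.

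The only property of the stacked features used in that proof is that they are bounded. However, they are computed from the labels on which the GCN is then trained, so a base classifier that memorizes its data invalidates the argument. The usual remedy is to use stable base classifiers and to hide each label from the features near its node. How good a bound does this remedy give?

A small example shows the difficulty. Let $\sigma_1,\dots,\sigma_\ell\in\{\pm1\}$ be labels with product $\chi$. The feature $v_i=\prod_{j\ne i}\sigma_j$ does not involve $\sigma_i$, and yet
$$|\chi+v_i|-|\chi-v_i|=2\sigma_i .$$
Four ReLU units that store the single bit $\chi$ therefore recover all $\ell$ labels. We show that, in the worst case, a graph allows this to be done for many groups of labels at once, and that nothing leaks more by more than a constant factor.

Our results concern the expected uniform gap for a fixed graph, independent labels and the cross-entropy loss.

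- We prove an upper bound for every graph and every stable stacking stage (Theorem 1), and a matching lower bound for $d\ge4$ (Theorem 2). Besides $m^{-1/2}+\eta$, they contain the term $\min\{\beta^{1/2}d^{1/4},\beta^{1/3}\}$.
- For voting on regular graphs with $3\le q\le\min\{\sqrt d,\beta^{-1/3}\}$, we show that this term is $\sqrt{\beta q}$ up to a logarithm. The degree thus matters even on graphs where it has no effect on the bound for fixed features.
- For real features of unrestricted dimension, we find the sharp rate under mean-square stability. We also show that stability and Rademacher complexity do not simply add, even for deterministic, uniformly stable features (Theorem 3).

Section 2 reviews earlier work. Section 3 gives the model, the construction and the theorems, and Section 4 concludes. All proofs are in the Appendix.

## 2. Related Work

**Generalization of graph convolutional networks**

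The proof in [6] follows Lv [14], who gave upper and lower bounds on the Rademacher complexity of GCNs with one hidden layer. Both papers reduce the network to one hidden unit, as in [11], and so do we. We measure the graph by row sums of the propagation matrix, which also appear in the PAC-Bayesian bounds of Yi [22]. None of these analyses accounts for features fitted to the labels. Chen et al. [7] studied label leakage in stacking on graphs through Rényi differential privacy, under a Gaussian model for the features.

**Stability of two-stage learning**

For a single rule with hypothesis stability $\beta$, the leave-one-out estimate has error $O(m^{-1/2}+\sqrt\beta)$ [9, 4]. Under uniform stability $\gamma$, the gap is $O(m^{-1/2}+\gamma)$ at fixed confidence. Nguyen-Cung and Nguyen [15] recently proved optimal tail bounds of this kind in Hilbert spaces, removing a logarithm from [5]. Such bounds handle a linear second stage. Arsov et al. [1] considered stacking with a combiner that is itself stable, which we do not assume.

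The closest results are on data-dependent hypothesis sets. The Rademacher bound of Foster et al. [10] contains a term of order $\gamma\sqrt m$, and their other bounds require the set to have small diameter or small cross-validation stability. Tuci et al. [19] split the sample into blocks and obtain the rate $\beta^{1/3}$ under a stability condition that is uniform over samples. The $\beta^{1/3}$ branch of our upper bound is the analogue of their result, and we use their block argument in Theorem 3(a). To our knowledge, the dependence on dimension and degree, the lower bounds in $\beta$ and $\gamma$, and Lemma 3 are new.

Several other ideas are borrowed. Bounding a selection bias by mutual information is done in [21], and chaining such bounds is due to [2, 23]. Parity rules are a familiar way to defeat leave-one-out estimates [12]. Prokhorenkova et al. [17] observed that a leave-one-out statistic reveals the omitted label once the total is known. The set system in Theorem 3(c) is the polynomial design of Nisan and Wigderson [16].

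## 3. The main results

Throughout, $c$ and $C$ are positive absolute constants, $\|\cdot\|$ is the Euclidean norm, $e_1,e_2,\dots$ are the standard basis vectors, and $\phi=\mathrm{ReLU}$.

### 3.1. Graph convolutional networks

Fix an undirected graph on $N$ nodes with adjacency matrix $A$. Put $\hat A=\tilde D^{-1/2}(A+I)\tilde D^{-1/2}$, where $\tilde D$ is the degree matrix of $A+I$. For an input $\tilde X\in\mathbb R^{N\times d}$, the logits are
$$Z=\hat A\,\phi(\hat A\tilde XW^{(0)})\,W^{(1)}\in\mathbb R^{N\times K},\qquad \|W^{(0)}\|_F\le B_1,\quad \|W^{(1)}\|_F\le B_2. \tag{1}$$
The width is arbitrary and $K\ge2$.

As in [6], the graph and the raw features are fixed. The labeled nodes are $1,\dots,m$. Their labels $y_i\in[K]$ are independent, with arbitrary laws $\mu_i$. We use the loss with which SStaGCN is trained, $L(k,z)=\log\sum_le^{z_l}-z_k$, and set
$$\mathcal E_m=\frac1m\sum_{i=1}^mL(y_i,Z_i),\qquad \mathcal E=\frac1m\sum_{i=1}^m\sum_{k=1}^K\mu_i(k)L(k,Z_i),\qquad \mathrm{Gap}=\sup_{W^{(0)},W^{(1)}}(\mathcal E-\mathcal E_m).$$
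Thus $\mathcal E$ is the expected test loss at the corresponding nodes of an unlabeled copy of the graph.

The graph enters through
$$\kappa=\max_{i\le m}\sum_v(\hat A^2)_{iv}.$$
On a regular graph $\kappa=1$. In general $\kappa\le\max_{i\le m}\tilde D_{ii}^{1/2}$, because $\hat A$ fixes the vector $\tilde D^{1/2}\mathbf 1\ge\mathbf 1$.

### 3.2. Stacking

A *stacking stage* is any rule that computes $\tilde X$ from $y=(y_1,\dots,y_m)$ and an independent random seed $\omega$. Its rows must satisfy $\|\tilde x_v(y)\|\le R$. This covers all base classifiers and all three aggregation methods of [6]. Under voting, with the winning class coded as a basis vector, we have $d=K$ and $R=1$.

Let $y^{(j)}$ be $y$ with its $j$-th label redrawn. With the seed kept the same, the influence of label $j$ on the inputs seen by node $i$ is
$$\Delta_{ij}=\frac1{\kappa R}\sum_v(\hat A^2)_{iv}\,\mathbb E\|\tilde x_v(y)-\tilde x_v(y^{(j)})\|.$$
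For $\eta\in[0,1]$ and $\beta\in(0,1]$, we call the stage *$(\eta,\beta)$-stable* if
$$\frac1m\sum_i\Delta_{ii}\le\eta,\qquad \frac1{m^2}\sum_{i\ne j}\Delta_{ij}\le\beta .$$
This is an averaged form of hypothesis stability. Under voting it bounds the average probability that a vote changes. We write
$$s_*=\min\{\sqrt d,\ \beta^{-1/3}\},\qquad\text{so that}\qquad \sqrt{\beta s_*}=\min\{\beta^{1/2}d^{1/4},\ \beta^{1/3}\}.$$

Real-valued features may satisfy a stronger condition. For $\gamma\in(0,1]$, the stage is *$\gamma$-stable in mean square* if
$$\mathbb E_\omega\|\tilde x_v(y)-\tilde x_v(y')\|^2\le\gamma^2R^2$$
for every node $v$ and all $y,y'$ that differ in one label. For a deterministic stage this is uniform stability.

### 3.3. The proposed construction

For integers $s,n\ge1$, let $\mathcal G_{s,n}$ be the following graph with $m$ components. Each component consists of $n$ disjoint cliques of $s+1$ nodes and a *hub* joined to all of their nodes. The hubs are the labeled nodes. For $n=1$ each component is a complete graph on $s+2$ nodes and $\kappa=1$. In general $\kappa$ is of order $\sqrt n$.

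In all lower bounds the labels are uniform on $\{1,2\}$. We put $\sigma_i=1$ if $y_i=1$, and $\sigma_i=-1$ otherwise.

> **Algorithm 1. Parity voting.**
>
> **Input:** labels $y$, parameters $d\ge4$ and $\beta$, and the graph $\mathcal G_{s,n}$ with $s\le s_*$.
>
> **Output:** stacked features $\tilde X$.
>
> 1. Set $b=\lceil s^2/4\rceil$ and $\ell=\lfloor m\sqrt{\beta s/(2b)}\rfloor$.
> 2. Using only the seed, draw $b$ disjoint groups of $\ell$ hubs uniformly. Independently, draw one *carrier* uniformly from each clique.
> 3. Give $e_3$ to every hub, and to every node whose hub is in no group.
> 4. Suppose that hub $i$ is in group $a$. Give $e_{3+a}$ to the non-carriers in its cliques. Give $e_1$ to their carriers if the product of $\sigma_j$ over the other hubs of the group is $1$, and $e_2$ otherwise.

The algorithm is well defined, since $3+b\le3+\lceil d/4\rceil\le d$ and $b\ell\le m\sqrt{\beta s^3/2}\le m$. If $d=K$ and the nodes have distinct raw features, its output is a classifier on those features. When every base model is this classifier, the mean, attention and voting all return it unchanged.

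### 3.4. Generalization bounds

**Theorem 1.** *For every graph, all label laws and every $(\eta,\beta)$-stable stacking stage,*
$$\mathbb E\,\mathrm{Gap}\le C\kappa B_1B_2R\Big(\frac1{\sqrt m}+\eta+\min\{\beta^{1/2}d^{1/4},\ \beta^{1/3}\}\Big).$$
*Suppose also that $R=1$, that the rows of $\tilde X$ are basis vectors, and that $\tilde D=qI$ with $q\le s_*$. Then the minimum may be replaced by $\sqrt{\beta q}\,\log(es_*/q)$.*

**Theorem 2.** *Let $m\ge1$, $K\ge2$, $d\ge4$, $\eta\in[0,1]$ and $\beta\in(0,1]$. On every graph $\mathcal G_{s,n}$ with $s\le s_*$, there is a randomized $(\eta,\beta)$-stable stacking stage, whose rows are basis vectors, such that*
$$\mathbb E\,\mathrm{Gap}\ge c\,\kappa B_1B_2\Big(\frac1{\sqrt m}+\eta+\sqrt{\beta s}\Big).$$
*Its stability is uniform over labelings. If $y$ and $y'$ differ only at $j$, then $\mathbb E_\omega\|\tilde x_v(y)-\tilde x_v(y')\|$ is at most $\eta$ for every $v$ in the component of $j$, and at most $\beta$ for every other $v$.*

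The choice $s=\lfloor s_*\rfloor$ matches the first bound of Theorem 1 up to an absolute constant. For $3\le q\le s_*$, the choice $n=1$, $s=q-2$ matches the second up to the logarithm.

**Remark 1.** The bound of [6] fails for the whole pipeline, even when no label affects the features in its own component. Run Algorithm 1 on disjoint triangles, with $s=n=1$, $d=K=4$ and $\beta$ fixed. That bound tends to zero as $m\to\infty$. For all large $m$, however, the proof of Theorem 2 gives $\mathrm{Gap}\ge cB_1B_2\sqrt\beta$ with probability one. Even one fixed choice of weights has such a gap with probability $1/2$.

**Remark 2.** Lowering the dimension does help, as [6] suggests. With the norms held fixed, it acts only on the leakage term, only when $d<\beta^{-2/3}$, and at the rate $d^{1/4}$. For example, under voting with $K\ge4$, $\eta=0$ and $\beta=1/m$, the worst-case gap has order $\kappa B_1B_2\min\{K^{1/4}m^{-1/2},m^{-1/3}\}$.

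**Theorem 3.** *Let $\gamma\in(0,1]$, and let the dimension $d$ be unrestricted.*

*(a) On every graph, every stacking stage that is $\gamma$-stable in mean square satisfies*
$$\mathbb E\,\mathrm{Gap}\le C\kappa B_1B_2R\,(m^{-1/2}+\sqrt\gamma).$$

*(b) On every $\mathcal G_{s,n}$, some randomized stage of this kind attains that bound up to an absolute constant.*

*(c) Suppose that $m\le\gamma^{-t}$ for an integer $t\ge1$. On every $\mathcal G_{s,n}$, some deterministic, uniformly $\gamma$-stable stage satisfies*
$$\mathbb E\,\mathrm{Gap}\ge c\,\kappa B_1B_2R\,(\gamma/t)^{2/3}.$$

*In (b) and (c), no label affects the features in its own component.*

For comparison, the classical second-moment argument [9] gives the following bounds.

**Proposition 1.** *If $\phi$ is removed from (1), then $\mathbb E\,\mathrm{Gap}/(\kappa B_1B_2R)$ is at most $C(m^{-1/2}+\eta+\sqrt\beta)$ for an $(\eta,\beta)$-stable stage. It is at most $C(m^{-1/2}+\gamma)$ for a stage that is $\gamma$-stable in mean square.*

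**Remark 3.** Votes on a graph without edges satisfy $\phi(\tilde XW^{(0)})=\tilde X\phi(W^{(0)})$, so Proposition 1 applies to them too. Under voting, the increase from $\beta^{1/2}$ to $\beta^{1/3}$ therefore needs both the graph and the activation.

**Remark 4.** Take $\gamma=m^{-1/2}$ and $t=2$ in Theorem 3(c). The stability is $m^{-1/2}$, and the gap would be $O(m^{-1/2})$ for any fixed features. The actual gap is at least of order $m^{-1/3}$. Hence no bound of the form "complexity for fixed features plus uniform stability" holds, even with logarithmic factors.

## 4. Conclusion

For the cross-entropy loss on a fixed graph, we have found the worst-case cost of training a two-layer GCN on stable features fitted to the same labels. Hiding each label from its own receptive field removes the term $\eta$. It leaves a term that grows with the dimension and, under voting, with the degree.

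The lower bounds concern the uniform gap and use artificial base classifiers. They show what stability alone can guarantee, and do not say that the classifiers tested in [6] leak at this rate. Two questions remain open. We do not know whether the logarithm in the second part of Theorem 1 is needed. For deterministic, uniformly stable features and $m$ polynomial in $1/\gamma$, we have only placed the exponent of $\gamma$ between $1/2$ and $2/3$.

## Appendix

We begin with four standard facts. Mutual information $I(\cdot\,;\cdot)$ is measured in nats.

**Lemma 1.** *Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs.*

*(i) (Khintchine [18].) For every real vector $a$, $\mathbb E|\sum_ka_k\sigma_k|\ge\|a\|/\sqrt2$.*

*(ii) (Contraction [3].) For bounded $S\subset\mathbb R^n$, $\mathbb E\sup_{a\in S}\sum_i\sigma_i\phi(a_i)\le\mathbb E\sup_{a\in S}\sum_i\sigma_ia_i$.*

*(iii) (Efron–Stein [3].) If $y'$ is an independent copy of $y$ and $f$ is vector-valued, then $\mathbb E\|f(y)-f(y')\|^2\le\sum_j\mathbb E\|f(y)-f(y^{(j)})\|^2$.*

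*(iv) (Pinsker's inequality and the Gaussian channel [8].) We have $\|P-Q\|_1^2\le2\,\mathrm{KL}(P\|Q)$. If $\|w\|\le1$ and $g$ is an independent standard Gaussian vector in $\mathbb R^d$, then $I(w;w+\tau g)\le\frac d2\log(1+\frac1{d\tau^2})$.*

To normalize the network, put
$$r_v=\sum_u\hat A_{vu},\qquad z_v(y)=\frac1{r_vR}\sum_u\hat A_{vu}\tilde x_u(y),\qquad \pi_{iv}=\frac{\hat A_{iv}r_v}\kappa,\qquad h_i(w,y)=\sum_v\pi_{iv}\,\phi(\langle w,z_v(y)\rangle).$$
Then
$$\|z_v\|\le1,\qquad \sum_v\pi_{iv}\le1,\qquad \sum_v\pi_{iv}\,\mathbb E\|z_v(y)-z_v(y^{(j)})\|\le\Delta_{ij}. \tag{2}$$
Let $w_l$ be the columns of $W^{(0)}$, let $a_l$ be the rows of $W^{(1)}$, and put $\xi_i=e_{y_i}-\mu_i\in\mathbb R^K$. The logarithmic part of the loss cancels in $\mathcal E-\mathcal E_m$, so
$$\mathcal E-\mathcal E_m=\frac1m\sum_i\langle\xi_i,Z_i\rangle=\frac{\kappa R}m\sum_l\sum_i\langle\xi_i,a_l\rangle\,h_i(w_l,y). \tag{3}$$
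By a *noise* we mean a family of functions $\epsilon_i=\epsilon_i(y_i)\in[-1,1]$ with $\mathbb E\epsilon_i=0$.

**Lemma 2.** *(a) For some noise $\epsilon$,*
$$\mathbb E\,\mathrm{Gap}\le4\sqrt2\,\kappa B_1B_2R\;\mathbb E\Phi,\qquad\text{where}\quad \Phi=\max_{\|w\|\le1}\frac1m\sum_i\epsilon_ih_i(w,y).$$

*(b) Let $T\subset[m]$, and let $(z_{iv})$ be a family of vectors in the unit ball that is independent of $y_T$. For every noise,*
$$\mathbb E\max_{\|w\|\le1}\sum_{i\in T}\epsilon_i\sum_v\pi_{iv}\phi(\langle w,z_{iv}\rangle)\le\sqrt{|T|}.$$

**Proof.** (a) Put $V_w=\frac1m\sum_i\xi_ih_i(w,y)$. The function $h_i$ is positively homogeneous in $w$, and $\sum_l\|w_l\|\|a_l\|\le B_1B_2$. So (3) gives $\mathrm{Gap}\le\kappa B_1B_2R\max_{\|w\|\le1}\|V_w\|$.

Let $\zeta$ be uniform on $\{\pm1\}^K$. By Lemma 1(i), symmetry, and $V_0=0$,
$$\|V_w\|\le2\sqrt2\,\mathbb E_\zeta\langle\zeta,V_w\rangle_+\le2\sqrt2\,\mathbb E_\zeta\max_{\|w'\|\le1}\langle\zeta,V_{w'}\rangle .$$
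For each $\zeta$, the variables $\epsilon_i=\langle\zeta,\xi_i\rangle/2$ form a noise. Take expectations and choose the worst $\zeta$.

(b) Condition on the vectors. Independently for each $i$, let $z_i$ equal $z_{iv}$ with probability $\pi_{iv}$, and $0$ with the remaining probability. Given $y_T$, draw independent signs $\sigma_i$ with means $\epsilon_i$. Unconditionally these signs are independent and uniform. By Jensen's inequality and Lemma 1(ii), the left side is at most
$$\mathbb E\max_{\|w\|\le1}\sum_{i\in T}\sigma_i\phi(\langle w,z_i\rangle)\le\mathbb E\Big\|\sum_{i\in T}\sigma_iz_i\Big\|\le\sqrt{|T|}.\qquad\square$$

The next lemma is the main step of the upper bound. It bounds the effect of replacing the labels inside the features by independent ones, while the trained parameter $W$ keeps its dependence on the true labels. We write $y_{-i}=(y_j)_{j\ne i}$.

**Lemma 3.** *Let $\epsilon$ be a noise, let $W$ be jointly distributed with $y$, and let $y'$ be a copy of $y$ independent of $(y,W)$. For each $i$, let $\rho_i\le1$ be a pseudometric on the values of $y_{-i}$. Let the square-integrable variables $F_i(W,u)$ satisfy*
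$$\mathbb E\big[(F_i(W,u)-F_i(W,u'))^2\,\big|\,y\big]\le\rho_i(u,u')^2\qquad\text{for all values }u,u'\text{ of }y_{-i}. \tag{4}$$
*Put $J_i=\sum_{j\ne i}\mathbb E\rho_i(y_{-i},y^{(j)}_{-i})$. Then*
$$\sum_i\mathbb E\,\epsilon_i\big[F_i(W,y_{-i})-F_i(W,y'_{-i})\big]\le17\Big(I(W;y)\sum_iJ_i\Big)^{1/2}.$$

**Proof.** *Step 1: interpolation.* Fix $i$. Let $\mu$ be the law of $y_{-i}$, restricted to its support. Start a Markov chain at $Y_0=y_{-i}$, and redraw each coordinate at rate one, using randomness independent of $(y,W,y')$. This chain is stationary and reversible for $\mu$. Put $Y_\infty=y'_{-i}$ and
$$\Psi_i(t)=\mathbb E\,\epsilon_iF_i(W,Y_t).$$
Let $t^+=2t$ for $0<t\le1$, and $t^+=\infty$ for $1<t\le2$. The state space is finite, so $\Psi_i$ is smooth on $[0,\infty)$. Since
$$\int_\delta^1\big(\Psi_i(t)-\Psi_i(2t)\big)\frac{dt}t=\int_\delta^{2\delta}\Psi_i(t)\frac{dt}t-\int_1^2\Psi_i(t)\frac{dt}t,$$
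letting $\delta\to0$ gives
$$(\log2)\big(\Psi_i(0)-\Psi_i(\infty)\big)=\int_0^2\big(\Psi_i(t)-\Psi_i(t^+)\big)\frac{dt}t. \tag{5}$$

Let $P_t(u,u')=\mathbb P(Y_{t^+}=u'\mid Y_t=u)$, and define
$$D_t(W,u)=\sum_{u'}P_t(u,u')\big[F_i(W,u)-F_i(W,u')\big],\qquad \nu_{i,t}(u)=\sum_{u'}P_t(u,u')\rho_i(u,u').$$
The Markov property gives $\Psi_i(t)-\Psi_i(t^+)=\mathbb E\,\epsilon_iD_t(W,Y_t)$. By (4) and Minkowski's inequality, $\mathbb E[D_t(W,u)^2\mid y]\le\nu_{i,t}(u)^2$. Given $y$, the variables $W$ and $Y_t$ are independent, so $\mathbb ED_t(W,Y_t)^2\le\|\nu_{i,t}\|^2_{L^2(\mu)}$. Therefore
$$\Psi_i(t)-\Psi_i(t^+)\le\sqrt{\alpha_i(t)}\;\|\nu_{i,t}\|_{L^2(\mu)},\qquad\text{where}\quad \alpha_i(t)=\mathbb E\big(\mathbb E[\epsilon_i\mid W,Y_t]\big)^2. \tag{6}$$

*Step 2: the information factor.* Let $\iota_i(r)$ be the average of $I(y_i;W\mid y_T)$ over a random set $T$ that contains each $j\ne i$ independently with probability $r$.

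The coordinates that have not been redrawn by time $t$ form such a set, with $r=e^{-t}$. Given this set, the other coordinates of $Y_t$ are independent of $(y,W)$. For a fixed $T\not\ni i$, Pinsker's inequality and the independence of the labels give
$$\mathbb E\big(\mathbb E[\epsilon_i\mid W,y_T]\big)^2\le2I(y_i;W,y_T)=2I(y_i;W\mid y_T).$$
By Jensen's inequality, $\alpha_i(t)\le2\iota_i(e^{-t})$.

Now order the labels by independent uniform variables $\theta_1,\dots,\theta_m\in[0,1]$. The chain rule gives $I(W;y)=\sum_iI(y_i;W\mid y_{\{j:\theta_j<\theta_i\}})$ for each order. Averaging over $\theta$ yields $I(W;y)=\sum_i\int_0^1\iota_i(r)\,dr$. Hence
$$\sum_i\int_0^2\alpha_i(t)\,dt\le2e^2\sum_i\int_0^\infty\iota_i(e^{-t})e^{-t}\,dt=2e^2I(W;y). \tag{7}$$

*Step 3: the stability factor.* We claim that
$$\int_0^2\|\nu_{i,t}\|^2_{L^2(\mu)}\frac{dt}{t^2}\le9J_i. \tag{8}$$
For $t>1$, use $\rho_i\le1$ and change one coordinate at a time. This gives $\|\nu_{i,t}\|^2_{L^2(\mu)}\le\mathbb E\rho_i(y_{-i},y'_{-i})\le J_i$.

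For $t\le1$ we use a killed chain. Let $Q(u,u')$ be the jump rates of $Y$, and define
$$(Hf)(u)=\sum_{u'\ne u}Q(u,u')\big[f(u)-(1-\rho_i(u,u'))f(u')\big].$$
The operator $H$ is self-adjoint on $L^2(\mu)$ by reversibility. It is positive semidefinite, because
$$\langle f,Hf\rangle=\frac12\sum_{u\ne u'}\mu(u)Q(u,u')\big[f(u)^2+f(u')^2-2(1-\rho_i(u,u'))f(u)f(u')\big].$$
Also $\langle\mathbf 1,H\mathbf 1\rangle=J_i$.

Let $\delta_1,\delta_2,\dots$ be the $\rho_i$-lengths of the jumps of $Y$ in $[0,t]$. The function $S_t(u)=\mathbb E[\prod_k(1-\delta_k)\mid Y_0=u]$ solves the backward equation $\partial_tS_t=-HS_t$ with $S_0=\mathbf 1$. Thus $S_t=e^{-tH}\mathbf 1$. By the triangle inequality,
$$\rho_i(Y_0,Y_t)\le\min\Big\{1,\sum_k\delta_k\Big\}\le2\big(1-e^{-\sum_k\delta_k}\big)\le2\Big(1-\prod_k(1-\delta_k)\Big).$$
Since $t^+-t=t$, it follows that $0\le\nu_{i,t}\le2(\mathbf 1-e^{-tH}\mathbf 1)$. For $\lambda\ge0$,
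$$\int_0^\infty(1-e^{-t\lambda})^2\frac{dt}{t^2}\le\int_0^\infty\min\{1,t\lambda\}^2\frac{dt}{t^2}=2\lambda .$$
Expanding $\mathbf 1$ in eigenvectors of $H$, we get $\int_0^1\|\nu_{i,t}\|_{L^2(\mu)}^2\,t^{-2}dt\le8\langle\mathbf 1,H\mathbf 1\rangle=8J_i$. This proves (8).

Finally, insert (6) into (5), sum over $i$, and apply the Cauchy–Schwarz inequality with (7) and (8). The resulting constant is $\sqrt{18}\,e/\log2<17$. $\square$

**Proof of Theorem 1.** By Lemma 2(a), it suffices to bound $\mathbb E\Phi$ for an arbitrary noise.

*Step 1: removing a node's own label.* Let $y''$ be an independent copy of $y$. For a value $u$ of $y_{-i}$, let $z_{iv}(u)$ be $z_v$ evaluated at the labeling that has $y''_i$ in position $i$ and $u$ elsewhere. Put
$$g_i(w,u)=\sum_v\pi_{iv}\phi(\langle w,z_{iv}(u)\rangle).$$
By (2), replacing every $h_i(w,y)$ by $g_i(w,y_{-i})$ changes $\mathbb E\Phi$ by at most $\eta$.

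We now condition on $(\omega,y'')$. Under this conditioning, define
$$\beta'=\frac1{m^2}\sum_{i\ne j}\sum_v\pi_{iv}\,\mathbb E\|z_{iv}(y_{-i})-z_{iv}(y^{(j)}_{-i})\|.$$
By (2), the mean of $\beta'$ over $(\omega,y'')$ is at most $\beta$. Let $w(y)$ maximize $\sum_i\epsilon_ig_i(w,y_{-i})$ over the unit ball.

*Step 2: chaining.* Let $G$ be an independent Brownian motion in $\mathbb R^d$. For $k\ge0$ put $\tau_k=2^{-k}$ and $W_k=w(y)+G(\tau_k^2)$, and put $W_{-1}=0$. Let
$$F_{ik}(u)=g_i(W_k,u)-g_i(W_{k-1},u).$$
The series $\sum_{k\ge0}F_{ik}(u)$ converges in $L^2$ to $g_i(w(y),u)$. So, for a further independent copy $y'$,
$$\frac1m\sum_i\mathbb E\,\epsilon_ig_i(w(y),y_{-i})=\frac1m\sum_i\mathbb E\,\epsilon_ig_i(w(y),y'_{-i})+\sum_{k\ge0}\Theta_k,$$
where
$$\Theta_k=\frac1m\sum_i\mathbb E\,\epsilon_i\big[F_{ik}(y_{-i})-F_{ik}(y'_{-i})\big].$$
The first term on the right is at most $m^{-1/2}$ by Lemma 2(b).

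Given $y$, for every vector $z$, the $L^2$ norm of $\langle W_k,z\rangle$ is at most $\sqrt2\|z\|$. That of $\langle W_k-W_{k-1},z\rangle$ is at most $\sqrt3\,\tau_k\|z\|$, also for $k=0$. For $z,z'$ in the unit ball, consider
$$\phi(\langle W_k,z\rangle)-\phi(\langle W_{k-1},z\rangle)-\phi(\langle W_k,z'\rangle)+\phi(\langle W_{k-1},z'\rangle).$$
Pairing the terms in the two possible ways bounds its conditional $L^2$ norm by $4\min\{\tau_k,\|z-z'\|\}$. Hence $F_{ik}/(4\tau_k)$ satisfies (4), with $W=(W_k,W_{k-1})$ and
$$\rho_i(u,u')=\sum_v\pi_{iv}\min\big\{1,\ \|z_{iv}(u)-z_{iv}(u')\|/\tau_k\big\}. \tag{9}$$
In particular $\Theta_k\le4\tau_k$, and $\sum_iJ_i\le m^2\beta'/\tau_k$.

The variables $y,W_k,W_{k-1}$ form a Markov chain, so $I(W;y)=I(W_k;w(y))$. Lemma 1(iv) and the inequality $\log(1+x)\le\min\{x,4x^{1/4}\}$ give
$$\tau_k^2\,I(W;y)\le2\min\{1,(\tau_k\sqrt d)^{3/2}\}.$$
Lemma 3 now yields
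$$\Theta_k\le\min\Big\{4\tau_k,\ \ 100\sqrt{\beta'/\tau_k}\,\min\{1,(\tau_k\sqrt d)^{3/4}\}\Big\}. \tag{10}$$
The right side is concave and nondecreasing in $\beta'$. On averaging over $(\omega,y'')$, we may therefore replace $\beta'$ by $\beta$.

*Step 3: summing over scales.* The terms with $\tau_k\ge1/s_*$ are bounded by a geometric series with sum at most $C\sqrt{\beta s_*}$. For the terms with $\tau_k<1/s_*$ there are two cases.

- If $s_*=\sqrt d$, the $k$-th term is at most $100\sqrt{\beta s_*}\,(\tau_ks_*)^{1/4}$. These terms sum to at most $C\sqrt{\beta s_*}$.
- If $s_*=\beta^{-1/3}$, the bounds $4\tau_k$ sum to at most $8/s_*=8\sqrt{\beta s_*}$.

This proves the first statement.

In the setting of the second statement, $z_v\in q^{-1}\mathbb Z^d$. A nonzero difference in (9) therefore has norm at least $1/q$. So $\sum_iJ_i\le m^2\beta'q$ as well, and $1/\tau_k$ may be replaced by $\min\{q,1/\tau_k\}$ under the square root in (10).

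Put $\tau_*=\max\{d^{-1/2},\sqrt{\beta q}\}$, which is at most $1/q$. The terms with $\tau_k>1/q$ sum to at most $C\sqrt{\beta q}$. So do the terms with $\tau_k<\tau_*$: use the factor $(\tau_k\sqrt d)^{3/4}$ if $\tau_*=d^{-1/2}$, and the bound $4\tau_k$ otherwise. Each remaining term is at most $100\sqrt{\beta q}$. Since $1/(q\tau_*)\le(s_*/q)^{3/2}$, there are at most $1+\frac32\log_2(s_*/q)$ of them. $\square$

**Proof of Theorem 2.** Here $R=1$ and $\xi_i=\sigma_i(e_1-e_2)/2$. The uniform stability in the statement implies $(\eta,\beta)$-stability, since row $i$ of $\hat A^2$ is supported on the component of $i$. We give one stage for each of the three terms. The stage for the largest term then proves the theorem.

In each stage the hubs receive $e_3$, and all cliques of component $i$ have the same mean feature $\bar x_i$. Let $w\perp e_3$, and let $v$ belong to component $i$. The entry $\hat A_{vu}$ is constant as $u$ runs over one clique. Hence
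$$\langle w,z_v\rangle=(1-\hat A_{vi}/r_v)\langle w,\bar x_i\rangle .$$
The hub has the largest degree, so $\hat A_{vi}$ is the smallest of the nonzero entries of row $v$. There are at least three such entries, so $\hat A_{vi}\le r_v/3$. The components are isomorphic, so $\sum_v\pi_{iv}=1$. Therefore
$$h_i(w,y)=\lambda\,\phi(\langle w,\bar x_i\rangle), \tag{11}$$
where $\lambda\in[2/3,1]$ depends only on the graph.

Take one hidden unit with input weight $B_1e_1$ and output weight $\pm B_2(e_1-e_2)/\sqrt2$. By (3) and (11),
$$\mathrm{Gap}\ge\frac{\lambda\kappa B_1B_2}{\sqrt2\,m}\Big|\sum_i\sigma_i\phi(\langle e_1,\bar x_i\rangle)\Big|. \tag{12}$$
Next, let $w_+,w_-\perp e_3$ lie in the unit ball. Take four hidden units with input weights $\pm B_1w_+/2$ and $\pm B_1w_-/2$. Give the first two the output weight $B_2(e_1-e_2)/(2\sqrt2)$, and the last two its negative. This network satisfies (1). Since $\phi(x)+\phi(-x)=|x|$, it has
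$$\mathcal E-\mathcal E_m=\frac{\lambda\kappa B_1B_2}{4\sqrt2\,m}\sum_i\sigma_i\big(|\langle w_+,\bar x_i\rangle|-|\langle w_-,\bar x_i\rangle|\big). \tag{13}$$

*The term $m^{-1/2}$.* Give $e_1$ to every node other than the hubs, and apply (12) and Lemma 1(i).

*The term $\eta$.* Toss one coin that succeeds with probability $\eta/2$. If it succeeds, give $e_1$ to the clique nodes of the components with $\sigma_i=1$. In all other cases a node receives $e_3$. Changing $y_j$ affects only component $j$, and moves each row by at most $\eta/\sqrt2$ in expectation. By (12), $\mathbb E\,\mathrm{Gap}\ge c\kappa B_1B_2\eta$.

*The term $\sqrt{\beta s}$.* Use Algorithm 1. If $\ell=0$, then $\beta s<2s^2/m^2$. Multiplying this by $\beta s\le s^{-2}$ gives $\beta s<\sqrt2/m$, and the first stage suffices. So let $\ell\ge1$.

The features of component $i$ do not depend on $y_i$. A change of $y_j$, $j\ne i$, affects a node of this component only if the node is a carrier and $i,j$ are in the same group. This has probability at most
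$$\frac1{s+1}\cdot\frac{b\ell(\ell-1)}{m(m-1)}\le\frac{b\ell^2}{sm^2}\le\frac\beta2 .$$
The row then moves by at most $\sqrt2$, which proves the required stability.

Let $\chi_a$ be the product of all the signs in group $a$, and put
$$w_\pm=\frac1{\sqrt3}\Big(\frac1s\sum_{a=1}^b\chi_ae_{3+a}\pm(e_1-e_2)\Big).$$
These vectors lie in the unit ball because $b\le s^2$. For a hub $i$ in group $a$, the product of the other signs is $\sigma_i\chi_a$, so
$$\langle w_\pm,\bar x_i\rangle=\frac{\chi_a(1\pm\sigma_i)}{\sqrt3\,(s+1)} .$$
Thus each of the $b\ell$ grouped hubs contributes $2/(\sqrt3(s+1))$ to the sum in (13), and the other hubs contribute zero. Finally, $\lfloor x\rfloor\ge x/2$ for $x\ge1$ and $b\ge s^2/4$, so
$$\frac{b\ell}{ms}\ge\frac1{2s}\sqrt{\frac{\beta sb}2}\ge\frac{\sqrt{\beta s}}{4\sqrt2}.$$
Hence $\mathrm{Gap}\ge c\kappa B_1B_2\sqrt{\beta s}$ for every labeling in $\{1,2\}^m$ and every seed. When $s=1$, the weights depend only on the uniform sign $\chi_1$, which gives the last claim of Remark 1. $\square$

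**Proof of Theorem 3.** (a) Put $n_0=\min\{m,\lceil1/\gamma\rceil\}$, and partition $[m]$ into blocks $T$ with $n_0\le|T|\le2n_0$. Let $y^T$ be $y$ with all the labels in $T$ redrawn. Each $z_v$ is a convex combination of the vectors $\tilde x_u/R$. So Lemma 1(iii), applied given the seed and the labels outside $T$, gives
$$\mathbb E\|z_v(y)-z_v(y^T)\|^2\le|T|\gamma^2 .$$
The vectors $z_v(y^T)$ are independent of $y_T$. By Lemma 2(b),
$$\mathbb E\max_{\|w\|\le1}\sum_{i\in T}\epsilon_ih_i(w,y)\le\sqrt{|T|}+|T|^{3/2}\gamma .$$
Summing over the blocks gives $\mathbb E\Phi\le n_0^{-1/2}+\gamma\sqrt{2n_0}\le m^{-1/2}+3\sqrt\gamma$. Now apply Lemma 2(a).

For (b) and (c) we may take $R=1$ by scaling. We give the same vector $\bar x_i$ to all nodes of component $i$, including the hub. Then (11)–(13) hold with $\lambda=1$ and with no orthogonality condition. In particular, the constant features $\bar x_i=e_1$ give $\mathbb E\,\mathrm{Gap}\ge c\kappa B_1B_2m^{-1/2}$.

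Both parts use the following construction. Call some of the hubs *active*, and assign to each active hub $i$ a set $\Gamma_i\subset[D]$ of size $k$, independently of the labels. Put
$$\chi_a=\prod_{j\text{ active}:\ a\in\Gamma_j}\sigma_j,\qquad S_i=\sum_{a\in\Gamma_i}\chi_a,$$
and define, in $\mathbb R^{D+1}$,
$$\bar x_i=\frac1{\sqrt{2k}}\Big(\mathbf 1_{\Gamma_i},\ \frac{\sigma_iS_i}{\sqrt D}\Big),\qquad w_\pm=\frac1{\sqrt2}\Big(\frac\chi{\sqrt D},\ \pm1\Big).$$
For inactive hubs put $\bar x_i=0$. All these vectors lie in the unit ball.

The product $\sigma_iS_i$ does not depend on $\sigma_i$. Changing another active sign $\sigma_j$ moves $\bar x_i$ by at most
$$\frac{\sqrt2\,|\Gamma_i\cap\Gamma_j|}{\sqrt{kD}}. \tag{14}$$
Since $\langle w_\pm,\bar x_i\rangle=S_i(1\pm\sigma_i)/(2\sqrt{kD})$, formula (13) gives
$$\mathrm{Gap}\ge\frac{\kappa B_1B_2}{4\sqrt2\,m}\sum_{i\text{ active}}\frac{|S_i|}{\sqrt{kD}}. \tag{15}$$

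(b) Let all hubs be active, and take $k=1$ and $D=\lceil\sqrt2/\gamma\rceil$. Let the seed choose the singletons $\Gamma_i$ independently and uniformly. The square of (14) has mean $2/D^2\le\gamma^2$. Also $|S_i|=1$, so (15) gives $\mathrm{Gap}\ge c\kappa B_1B_2\sqrt\gamma$. Use this stage if $\gamma\ge1/m$, and constant features otherwise.

(c) By Bertrand's postulate there is a prime $p$ with
$$2(t/\gamma)^{2/3}\le p\le4(t/\gamma)^{2/3}.$$
It suffices to obtain $\mathbb E\,\mathrm{Gap}\ge c\kappa B_1B_2/p$. If $m<p^2$, constant features do this. So let $m\ge p^2$.

There are $p^{2t+1}\ge\gamma^{-t}\ge m$ polynomials of degree at most $2t$ over $\mathbb F_p$. Choose $\lfloor m/p^2\rfloor$ cosets of the subspace of polynomials of degree at most one. Assign their members $f_i$ to distinct hubs, and call these hubs active. At least $m/2$ hubs are active. Identify $[D]$ with $\mathbb F_p^2$, and let
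$$\Gamma_i=\{(x,f_i(x)):x\in\mathbb F_p\}.$$
Then $k=p$ and $D=p^2$. Distinct polynomials agree in at most $2t$ points. Hence (14) is at most $2\sqrt2\,t\,p^{-3/2}\le\gamma$, and this deterministic stage is uniformly $\gamma$-stable.

Fix an active hub $i$ and a point $a=(x_0,f_i(x_0))\in\Gamma_i$. The polynomial $f_i(x)+x-x_0$ belongs to an active hub $j$, and $\Gamma_i\cap\Gamma_j=\{a\}$. So $\sigma_j$ is a factor of $\chi_a$, and of no other $\chi_{a'}$ with $a'\in\Gamma_i$. It follows that the signs $(\chi_a)_{a\in\Gamma_i}$ are independent and uniform. Lemma 1(i) gives $\mathbb E|S_i|\ge\sqrt{p/2}$, and (15) gives $\mathbb E\,\mathrm{Gap}\ge\kappa B_1B_2/(16p)$. $\square$

**Proof of Proposition 1.** Put $\bar z_i=\sum_v\pi_{iv}z_v$ and $V_i=\xi_i\bar z_i^{\mathsf T}$. Without the activation, $\mathrm{Gap}\le\kappa B_1B_2R\,\|\frac1m\sum_iV_i\|_F$. Replace $y_i$ inside $\bar z_i$ by an independent copy. Since $\|\xi_i\|\le\sqrt2$, this changes the expected norm by at most $\sqrt2\,\eta$ in the first case, and $\sqrt2\,\gamma$ in the second.

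After this replacement, for $i\ne j$,
$$\mathbb E\langle V_i,V_j\rangle=\mathbb E\,\langle\xi_i,\xi_j\rangle\big\langle\bar z_i(y)-\bar z_i(y^{(j)}),\ \bar z_j(y)-\bar z_j(y^{(i)})\big\rangle .$$
Indeed, each of the three added terms vanishes on averaging over $y_i$ or over $y_j$. Moreover, $\mathbb E\|\bar z_i(y)-\bar z_i(y^{(j)})\|^2$ is at most $2\Delta_{ij}$ in the first case, and at most $\gamma^2$ in the second. Hence $\mathbb E\|\frac1m\sum_iV_i\|_F^2$ is at most $2/m+4\beta$, respectively $2/m+2\gamma^2$. $\square$
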